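# Algebraic regularity conditions and weighted sums in subdifferential calculus and Fenchel duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ and $g$ be proper, convex and lower semicontinuous functions on locally convex spaces $X$ and $Y$, and let $A:X\to Y$ be linear and continuous, with $f+g\circ A$ proper. Boţ and Wanka derived the conjugate and subdifferential sum formulas for $f+g\circ A$ from the weak* closedness of a set $S$ built from the epigraphs of $f^*$ and $g^*$. We improve their theorem in two directions. First, if $X$ is a Fréchet space and $Y$ is metrizable, no topology on $X^*$ is needed. The set $S$ is weak* closed if and only if it meets every line in a closed set and the linear hull of $dom(f^*)+A^*(dom(g^*))$ contains $dom((f+g\circ A)^*)$ up to countably many dimensions. A local form of this condition is strictly weaker than weak* closedness and still gives the subdifferential formula. Second, in arbitrary locally convex spaces, the closedness of $S$ controls all the sums $f+tg\circ A$, $t>0$. There is no duality gap whenever the dual problem is feasible, and if $A$ has finite rank, both formulas hold for every $t$. The last statement can fail for the identity of a Hilbert space.

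**Key Words.** regularity condition, subdifferential sum formula, Fenchel duality, algebraically closed set, weighted sum, strong conical hull intersection property

**AMS subject classification.** 49N15, 90C25, 90C46, 46A55

## 1 Introduction

A basic problem of convex analysis is to decide when
$$\partial(f+g\circ A)(x)=\partial f(x)+A^*\partial g(Ax).$$
The classical answers are generalized interior-point conditions (cf. [1], [20]). Extending work of Burachik and Jeyakumar [8], Boţ and Wanka [7] showed that it suffices to assume

$(RC_A)$: the set $S=epi(f^*)+A^*\times id_{\mathbb R}(epi(g^*))$ is weak* closed.

They also showed that $(RC_A)$ is equivalent to the formula for $(f+g\circ A)^*$ with attained infimum.

Closedness conditions have since been developed for general perturbation functions [4], for functions that are not lower semicontinuous [14], for zero duality gap and $\varepsilon$-subdifferentials [3], [6], and for Farkas type lemmas [11]. They are not comparable with quasi-relative interior conditions [5]. In Banach spaces, subdifferential rules are related to closures of the infimal convolution in [9]. Closedness of linear images of convex cones is characterized in finite dimensions in [15], and it is traded for a quantitative inequality in [16]. For the strong conical hull intersection property (CHIP) we refer to [2]. In infinite dimensions, these criteria require one to control a topological closure or to prove an estimate.

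Our first result removes the topology from $(RC_A)$ when $X$ is a Fréchet space and $Y$ is metrizable. It splits $(RC_A)$ into a condition on single lines and a condition on linear hulls, both of them necessary. The theorem has content already in Hilbert spaces, and the affine hull of $S$ need be neither closed nor of finite codimension. It does not come from identifying the closure of $S$ with its algebraic closure: the two can differ under our condition on linear hulls (Example 4.1). Neither the completeness of $X$ nor the metrizability of $Y$ can be omitted. We also obtain a local sufficient condition for the subdifferential formula that is strictly weaker than $(RC_A)$, and a necessary and sufficient one.

Our second result keeps the hypothesis $(RC_A)$ and the full generality of [7], and strengthens the conclusion. In regularization and scalarization one works with the whole family $f+tg\circ A$, $t>0$. Interior-point conditions do not depend on $t$, but $(RC_A)$ can. We show that $(RC_A)$ for one weight nevertheless gives, for all weights, a zero duality gap whenever the dual is feasible. It also gives an exact description of the subdifferential wherever $f$ and $g$ are both subdifferentiable. If $A$ has finite rank, it gives $(RC_A)$ for all weights. To our knowledge, both results are new.

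Several ingredients are classical. Algebraically closed convex sets were studied by Klee [13]. Step 1 in the proof of Theorem 2.2 adapts the convex series technique of Jameson [12], and the category argument in Theorem 2.3 is modelled on those used for operator ranges. Section 5 uses the iteration behind Rådström's cancellation law [17] and a recession argument as in Dieudonné [10].

Section 2 contains the notations and a closedness theorem for convex sets. Section 3 treats the subdifferential sum formula and the strong CHIP, Section 4 Fenchel duality, and Section 5 weighted sums. We end with a short conclusion.

## 2 Notations and preliminary results

All locally convex spaces are real and Hausdorff, and duals carry the weak* topology. We write $cl(C)$ and $lin(C)$ for the closure and the linear hull of a set $C$, and $\delta_C$ and $\sigma_C$ for its indicator and support functions. We put $]z,w]=\{(1-\theta)z+\theta w:0<\theta\le1\}$.

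Throughout, $X$ and $Y$ are locally convex spaces and $A:X\to Y$ is linear and continuous. The functions $f:X\to\mathbb R\cup\{+\infty\}$ and $g:Y\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous, with $A(dom(f))\cap dom(g)\ne\emptyset$. We set
$$h=f+g\circ A,\qquad \varphi(x^*)=\inf_{y^*\in Y^*}\{f^*(x^*-A^*y^*)+g^*(y^*)\},$$
$$D=dom(\varphi)=dom(f^*)+A^*(dom(g^*)),\qquad \Sigma(x)=\partial f(x)+A^*\partial g(Ax).$$
The set $S$ of the introduction consists of the pairs $(x^*,r)$ such that $f^*(x^*-A^*y^*)+g^*(y^*)\le r$ for some $y^*\in Y^*$. The Young-Fenchel inequality gives $h^*\le\varphi$. For $x\in dom(h)$ it also gives $\Sigma(x)\subseteq\partial h(x)$ and
$$\begin{aligned}x^*\in\Sigma(x)&\iff(x^*,\langle x^*,x\rangle-h(x))\in S,\\ x^*\in\partial h(x)&\iff(x^*,\langle x^*,x\rangle-h(x))\in epi(h^*).\end{aligned}\tag{1}$$

**Theorem 2.1** (relation (5) and Theorem 3.1 in [7]) *One has $cl(S)=epi(h^*)$. The condition $(RC_A)$ holds if and only if $h^*=\varphi$ and the infimum defining $\varphi$ is always attained. In this case $\partial h(x)=\Sigma(x)$ for all $x\in dom(h)$.*

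We also use two standard facts (cf. [19]). The polar $U^\circ$ of a neighborhood $U$ of $0$ is weak* compact. By the Krein-Šmulian theorem, a convex subset of the dual of a Fréchet space is weak* closed if its intersection with every such polar is weak* closed.

**Definition 2.1** *A convex set $C$ is algebraically closed if $]z,w]\subseteq C$ implies $z\in C$, that is, if $C$ meets every line in a closed set.*

**Definition 2.2** *A convex subset of a locally convex space is of class $\mathcal K$ if it is the union of an increasing sequence of compact convex sets.*

The class $\mathcal K$ is stable under sums, continuous linear images and intersections with closed convex sets. The dual of a metrizable space is an increasing union of countably many polars. Hence $S$ and $\Sigma(x)$ are of class $\mathcal K$ when $X$ and $Y$ are metrizable.

**Theorem 2.2** *Let $K_1\subseteq K_2\subseteq\dots$ be compact convex subsets of a locally convex space $E$, and assume that $C=\bigcup_nK_n$ is algebraically closed. Then $C\cap\rho(K_m-K_m)$ is compact for all $m\ge1$ and $\rho>0$.*

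**Proof.** We may assume $K_m\neq\emptyset$. The set $B=K_m-K_m$ is compact and absolutely convex. Note that $K_m$ contains the sum of every convex series of its elements, because it is compact and convex.

*Step 1. If $z\in C+\varepsilon B$ for all $\varepsilon>0$, then $z\in C$.*

For $k\ge1$ write $z=c_k+4^{-k}(a_k-b_k)$ with $c_k\in C$ and $a_k,b_k\in K_m$. Put $b=\sum_{k\ge1}2^{-k}b_k\in K_m$. Given $\theta\in(0,1]$, choose $k$ so large that $\eta=(1-\theta)4^{-k}/\theta\le2^{-k}$. Then $b+\eta(a_k-b_k)$ is again the sum of a convex series in $K_m$, and so
$$(1-\theta)z+\theta b=(1-\theta)c_k+\theta\big(b+\eta(a_k-b_k)\big)\in C.$$
Thus $]z,b]\subseteq C$, which gives $z\in C$.

*Step 2.* For $r>0$ let
$$N_r=\{z\in E\setminus C:\ z\in cl(C\cap(z+rB))\}.$$
*If $z\in N_r$ and $V$ is an open convex set containing $z$, then $N_{r/2}\cap V\cap(z+rB)\ne\emptyset$.*

Choose $w\in C\cap V\cap(z+rB)$. As $C$ is algebraically closed, $C\cap[z,w]=[c,w]$ for some $c\ne z$. The point $z'=(z+c)/2$ lies in $V\cap(z+rB)$ and not in $C$. The continuous mapping $u\mapsto(u+c)/2$ sends $z$ to $z'$, and it sends $C\cap(z+rB)$ into $C\cap(z'+\frac r2B)$. Hence $z'\in N_{r/2}$.

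*Step 3.* Suppose that $C\cap\rho B$ is not compact. Then its closure contains a point $z_0\in\rho B\setminus C$. With $r_k=2^{1-k}\rho$ we have $z_0\in N_{r_0}$. Put $V_0=E$.

Assume that $V_{k-1}$ is open and convex and that $z_{k-1}\in N_{r_{k-1}}\cap V_{k-1}$. Since $z_{k-1}\notin K_k$, there is an open convex set $V_k$ with
$$z_{k-1}\in V_k\subseteq V_{k-1},\qquad cl(V_k)\cap K_k=\emptyset.$$
Step 2 provides $z_k\in N_{r_k}\cap V_k\cap(z_{k-1}+r_{k-1}B)$.

For $j\ge k$ we have $z_j\in V_k\cap(z_k+2r_kB)$. By compactness, $(z_j)$ has a cluster point $z$, and $z\in cl(V_k)\cap(z_k+2r_kB)$ for every $k$. It follows that $z$ lies in no $K_k$, so $z\notin C$. On the other hand, $z_k\in N_{r_k}$ implies $z_k\in C+r_kB$. Thus $z\in C+3r_kB$ for every $k$, which contradicts Step 1. $\square$

**Theorem 2.3** *Let $X$ be a Fréchet space, $C\subseteq X^*$ an algebraically closed set of class $\mathcal K$, and $F\subseteq X^*$ a linear subspace of at most countable dimension. Assume that $lin(C)+F$ contains $\sum_k\lambda_kc_k$ whenever $(c_k)$ is an equicontinuous sequence in $C$, $\lambda_k\ge0$ and $\sum_k\lambda_k=1$. Then $C$ is weak\* closed. The assumption holds, in particular, if $cl(C)\subseteq lin(C)+F$.*

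**Proof.** We may assume $C\ne\emptyset$. Translating $C$ by one of its points and adding this point to $F$, we may write $C=\bigcup_nK_n$ with compact convex sets $0\in K_1\subseteq K_2\subseteq\dots$. Then
$$lin(C)=\bigcup_n2^n(K_n-K_n).$$
Replacing $F$ by a subspace, we may also assume $F\cap lin(C)=\{0\}$. Write $F=\bigcup_nG_n$, where the $G_n$ are finite dimensional, compact and absolutely convex, with $2G_n\subseteq G_{n+1}$. The sets $M_n=2^n(K_n-K_n)+G_n$ are compact and absolutely convex. They satisfy $2M_n\subseteq M_{n+1}$, and their union is $lin(C)+F$.

Let $U$ be an absolutely convex neighborhood of $0$ in $X$. We claim that $C\cap U^\circ\subseteq M_m$ for some $m$. Otherwise choose $c_n\in(C\cap U^\circ)\setminus M_n$ for every $n$. The formula $R\lambda=\sum_n\lambda_nc_n$ defines a continuous linear mapping $R:\ell^1\to X^*$, whose values lie in $\bigcup_nM_n$ by assumption. By Baire's theorem, one of the closed absolutely convex sets $R^{-1}(M_n)$ is a neighborhood of $0$. So $R$ maps the closed unit ball into some $M_j$. This gives $c_j\in M_j$, a contradiction.

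Since $F\cap lin(C)=\{0\}$, the claim yields $C\cap U^\circ\subseteq2^m(K_m-K_m)$. By Theorem 2.2, $C\cap U^\circ$ is compact. The Krein-Šmulian theorem completes the proof. $\square$

## 3 The subdifferential sum formula and some applications

We introduce a regularity condition on lines and one on linear hulls:

$(LRC_A)$: $S$ is algebraically closed;

$(HRC_A)$: $dom(h^*)\subseteq lin(D)+F$ for some subspace $F\subseteq X^*$ of at most countable dimension.

The first says that the infimum defining $\varphi$ is attained when it is finite, and that $\varphi$ is lower semicontinuous on each line. The second concerns only the functionals $x^*$ for which $h-x^*$ is bounded below. It involves no optimal values.

For $x\in dom(h)$ and $\varepsilon>0$ we also consider the slice
$$S_{x,\varepsilon}=\{(x^*,r)\in S:\ r\le\langle x^*,x\rangle-h(x)+\varepsilon\}.$$

**Theorem 3.1** *Let $X$ be a Fréchet space and let $Y$ be metrizable.*

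*(i) The conditions $(LRC_A)$ and $(HRC_A)$ both hold if and only if $(RC_A)$ holds, that is, if and only if for all $x^*\in X^*$*
$$(f+g\circ A)^*(x^*)=\min\{f^*(x^*-A^*y^*)+g^*(y^*):y^*\in Y^*\}.$$

*(ii) Let $x\in dom(h)$. If $(HRC_A)$ holds and $S_{x,\varepsilon}$ is algebraically closed for some $\varepsilon>0$, then*
$$\partial(f+g\circ A)(x)=\partial f(x)+A^*\partial g(Ax).\tag{2}$$

*(iii) Formula (2) holds at $x\in dom(h)$ if and only if $\Sigma(x)$ is algebraically closed, has the same support function as $\partial h(x)$, and satisfies $\partial h(x)\subseteq lin(\Sigma(x))+F$ for some subspace $F$ of at most countable dimension.*

**Proof.** (i) If $(RC_A)$ holds, then $S$ is algebraically closed and $dom(h^*)=D$.

Conversely, $S$ projects onto $D$ and is stable under adding $\{0\}\times[0,+\infty)$. Therefore $lin(S)=lin(D)\times\mathbb R$. By Theorem 2.1 and $(HRC_A)$,
$$cl(S)=epi(h^*)\subseteq lin(S)+F\times\{0\}.\tag{3}$$
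Theorem 2.3, applied in the dual of $X\times\mathbb R$, shows that $S$ is closed.

(ii) The function $\gamma(x^*,r)=r-\langle x^*,x\rangle+h(x)$ is affine and continuous. Its infimum over $S$ equals its infimum over $epi(h^*)$, which is $h(x)-h^{**}(x)=0$. Choose $w\in S$ with $\gamma(w)<\varepsilon$. For each $z\in S$, the points of $[w,z]$ near $w$ belong to $S_{x,\varepsilon}$. Hence $lin(S_{x,\varepsilon})=lin(S)$. By (3) and Theorem 2.3, $S_{x,\varepsilon}$ is closed. Since $\{\gamma<\varepsilon\}$ is open,
$$epi(h^*)\cap\{\gamma<\varepsilon\}\subseteq cl(S_{x,\varepsilon})\subseteq S.$$
Now (2) follows from (1).

(iii) Necessity is clear. For sufficiency, the equality of the support functions gives $\partial h(x)=cl(\Sigma(x))$, and Theorem 2.3 shows that $\Sigma(x)$ is closed. $\square$

**Remark 1.** The condition $(HRC_A)$ holds if $lin(D)$ is weak* closed, because $dom(h^*)\subseteq cl(D)$. It also holds if $lin(D)$ has at most countable codimension in $X^*$. For example, let $X$ be a Banach lattice and $dom(f)\subseteq X_+$. Then $dom(f^*)-X^*_+\subseteq dom(f^*)$, so $lin(D)=X^*$. In this case $(LRC_A)$ alone is equivalent to $(RC_A)$, for every metrizable $Y$ and all $A$ and $g$.

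**Remark 2.** In (i) and (ii) one can replace $(HRC_A)$ by a weaker requirement that does not mention $h$. By Theorem 2.3, it is enough that $lin(D)+F$ contain the sums of all convex series of equicontinuous sequences $(x_k^*)$ with $\sup_k\varphi(x_k^*)<+\infty$.

The hypothesis of (ii) holds at every $x\in dom(h)$ under $(RC_A)$. The converse is false.

**Example 3.1** Let $X=\mathbb R$, $Y=\mathbb R^2$, $Ax=(x,0)$ and $f=0$. Define $g$ by $g^*(a,b)=a\ln a-a$ if $a>0$ and $ab\ge1$, and $g^*(a,b)=+\infty$ otherwise. Then $h(x)=e^x$ and
$$S=\{(a,r):a>0,\ r\ge a\ln a-a\}.$$
Thus $cl(S)\setminus S=\{0\}\times[0,+\infty)$, and $(RC_A)$ fails. However, $(HRC_A)$ holds, and $S_{x,\varepsilon}$ is closed for every $x$ and every $\varepsilon<e^x$.

**Remark 3.** Neither condition in (i) can be dropped. The condition $(HRC_A)$ is automatic in finite dimensions, where (2) can fail. If $f=0$ and $g=\delta_{\{0\}}$, then $S=A^*(Y^*)\times[0,+\infty)$ is algebraically closed, but (2) fails at $0$ unless $A^*(Y^*)$ is weak* closed.

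The assumptions on the spaces are needed as well. In both parts of the next example $f=0$, the conditions $(LRC_A)$ and $(HRC_A)$ hold, and (2) fails at $0$.

**Example 3.2** (a) Let $X$ be any metrizable space that is not complete, $Y$ its completion and $A$ the inclusion. Take $\xi\in Y\setminus X$ and $g=\delta_{[0,\xi]}$. Identifying $Y^*$ with $X^*$, we have $S=epi(\max\{0,\langle\cdot,\xi\rangle\})$ and $D=X^*$. Since $h=\delta_{\{0\}}$, we get $\partial h(0)=X^*$. But $\Sigma(0)$ is a half-space.

(b) Let $X=\ell^2$, let $Y$ be $\ell^\infty$ with the topology $w(\ell^\infty,\ell^1)$, and let $A$ be the inclusion. Take $g(y)=\sup_ny_n$. With $\Delta=\{a\in\ell^1_+:\sum_na_n=1\}$ we have $S=\Delta\times[0,+\infty)$ and $dom(h^*)=cl(\Delta)\subseteq\ell^1=lin(D)$. Since $h\ge0$ on $\ell^2$, we get $0\in\partial h(0)$. But $\Sigma(0)=\Delta$.

We now turn to closed convex sets $C_1,\dots,C_m\subseteq X$ and a point $x\in C=\bigcap_iC_i$. The family has the *strong CHIP* at $x$ if the normal cones satisfy $N_C(x)=\sum_iN_{C_i}(x)$. It has the *CHIP* at $x$ if $cl(cone(C-x))=\bigcap_icl(cone(C_i-x))$.

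**Corollary 3.2** *Let $X$ be a Fréchet space and $N=\sum_{i=1}^mN_{C_i}(x)$. The family has the strong CHIP at $x$ if and only if it has the CHIP at $x$, the cone $N$ is algebraically closed, and $N_C(x)\subseteq N-N$.*

**Proof.** By the bipolar theorem, the CHIP at $x$ means $N_C(x)=cl(N)$. The cone $N$ is of class $\mathcal K$ and $lin(N)=N-N$. So sufficiency follows from Theorem 2.3, and necessity is clear. $\square$

## 4 A regularity condition for Fenchel duality

For $x^*\in X^*$ consider the primal-dual pair
$$(P_A^{x^*})\quad\inf_{x\in X}\{f(x)+g(Ax)-\langle x^*,x\rangle\},$$
$$(D_A^{x^*})\quad\sup_{y^*\in Y^*}\{-f^*(x^*-A^*y^*)-g^*(y^*)\}.$$
The optimal values are $-h^*(x^*)$ and $-\varphi(x^*)$. We call the dual feasible if $x^*\in D$.

Strong duality comprises two assertions: the values are equal, and the dual is solvable. The next theorem gives a setting in which the second, assumed for all $x^*\in D$, implies the first. Recall that $x^*\in D$ lies in the intrinsic core $icr(D)$ if every segment in $D$ ending at $x^*$ can be prolonged beyond $x^*$ within $D$.

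**Theorem 4.1** *Let $X$ be a Fréchet space, let $Y$ be metrizable, and assume $dom(h^*)\subseteq icr(D)$. If $(D_A^{x^*})$ has an optimal solution for every $x^*\in D$, then $(P_A^{x^*})$ and $(D_A^{x^*})$ have the same optimal value for every $x^*\in X^*$.*

**Proof.** The condition $(HRC_A)$ holds, and solvability gives $S=epi(\varphi)$. Let $]z,w]\subseteq S$, where $z=(x^*,r)$ and $w=(w^*,s)$. Then $z\in cl(S)=epi(h^*)$, so $x^*\in icr(D)$. The convex function $\theta\mapsto\varphi((1-\theta)x^*+\theta w^*)$ is therefore finite near $0$, hence continuous at $0$. On $(0,1]$ it is at most $(1-\theta)r+\theta s$. Thus $\varphi(x^*)\le r$ and $z\in S$. This proves $(LRC_A)$, and Theorem 3.1 (i) applies. $\square$

The assumption on the domains holds, for instance, if $dom(h^*)=D$ is a linear subspace, closed or not. Solvability cannot be omitted, even in Hilbert spaces.

**Example 4.1** Let $X=\ell^2$, $Y=\ell^2\times\ell^2$, $Ax=(x,0)$ and $f=0$. Define $g$ as the conjugate of the proper, convex and lower semicontinuous function
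$$g^*(a,b)=\sum_i|a_i|+3\Big|\sum_i\frac{b_i}{i}\Big|+3\sum_i\Big|a_i-\frac{b_i}{i}\Big|.$$
Then $D=\ell^1$, and
$$\varphi(a)=\|a\|_1+3\Big|\sum_ia_i\Big|,\qquad a\in\ell^1.$$
Here "$\ge$" is the triangle inequality. For "$\le$", take $b_i=ia_i$ for $i\le n$ and $b_i=0$ for $i>n$, and let $n\to\infty$.

Since $\|\cdot\|_1$ is weakly lower semicontinuous on $\ell^2$, we have $h^*\ge\|\cdot\|_1$, so $dom(h^*)=D$. Moreover, $\varphi$ is lower semicontinuous on every line. Nevertheless the unit vectors satisfy $\varphi(e_1-e_n)=2$ for $n\ge2$, and hence
$$h^*(e_1)\le2<4=\varphi(e_1).$$
In particular, $epi(\varphi)$ is an algebraically closed set that contains $S$ and is strictly smaller than $cl(S)$, although $(HRC_A)$ holds.

## 5 Weighted sums

In this section $X$ and $Y$ are again arbitrary locally convex spaces. For $t>0$ we denote by $h_t$, $\varphi_t$, $D_t$, $S_t$ and $\Sigma_t(x)$ the objects of Section 2 with $tg$ in place of $g$. Since $epi((tg)^*)=t\,epi(g^*)$, we have
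$$S_t=P+tQ,\qquad P=epi(f^*),\quad Q=A^*\times id_{\mathbb R}(epi(g^*)).\tag{4}$$
We start with two lemmas on convex sets.

**Lemma 5.1** *Let $C$, $L$ and $M$ be nonempty convex sets with $L+M=C+M$. Then $L+\varepsilon M=C+\varepsilon M$ for all $\varepsilon>0$.*

**Proof.** We have
$$2L+M=L+(L+M)=L+(C+M)=C+(L+M)=2C+M.$$
This is the assertion for $\varepsilon=1/2$, and iteration gives it for $\varepsilon=2^{-k}$. For general $\varepsilon$, choose $k$ with $2^{-k}<\varepsilon$ and add $(\varepsilon-2^{-k})M$ to both sides. $\square$

**Lemma 5.2** *Let $P$ and $Q$ be nonempty convex subsets of a locally convex space, and put $S_t=P+tQ$. Assume that $S_1$ is closed, and let $t>0$. Then*

*(a) $]z,w]\subseteq S_t$ for all $z\in cl(S_t)$ and all $w\in S_t$;*

*(b) $cl(P)+t\,cl(Q)=S_t$;*

*(c) $S_t$ is closed if $lin(P)\cap lin(Q)$ is finite dimensional.*

**Proof.** (a) Choose $\kappa>\max\{1,t\}$, and put $M=(\kappa-1)P+(\kappa-t)Q$ and $L=cl(S_t)$. The set $S_t+M=\kappa S_1$ is closed, so
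$$L+M=S_t+M.\tag{5}$$
Choose $\nu$ with $\nu>\kappa-1$ and $\nu t>\kappa-t$. Adding $(\nu-\kappa+1)P+(\nu t-\kappa+t)Q$ to (5), we obtain $L+\nu S_t=S_t+\nu S_t$. By Lemma 5.1,
$$L+\varepsilon S_t=(1+\varepsilon)S_t\qquad\text{for all }\varepsilon>0.$$
Division by $1+\varepsilon$ gives (a).

(b) As $P+Q$ is closed, $cl(P)+cl(Q)=P+cl(Q)=P+Q$. Lemma 5.1 with $M=cl(Q)$ and $\varepsilon=t$ gives $cl(P)+t\,cl(Q)=P+t\,cl(Q)$. With $M=P$ and $\varepsilon=1/t$ it gives $P+t\,cl(Q)=P+tQ$.

(c) Suppose first that the whole space is $\mathbb R^n$. We use induction on $n$, the case $n=0$ being trivial. Let $p_k+tq_k\to z$ with $p_k\in P$ and $q_k\in Q$. If $(q_k)$ has a bounded subsequence, then $z\in cl(P)+t\,cl(Q)=S_t$.

Otherwise we may assume $\|q_k\|\to\infty$ and $q_k/\|q_k\|\to d\ne0$. Then $p_k/\|q_k\|\to-td$. So $d$ is a recession direction of $cl(Q)$ and $-d$ is one of $cl(P)$. By (b), both $S_1$ and $S_t$ are invariant under translation by $\mathbb Rd$. Let $\pi:\mathbb R^n\to\mathbb R^n/\mathbb Rd$ be the quotient mapping. Then $\pi(P)+\pi(Q)=\pi(S_1)$ is closed, and by induction so is $\pi(S_t)$. Hence $S_t=\pi^{-1}(\pi(S_t))$ is closed and contains $z$.

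In the general case put $G=lin(P)\cap lin(Q)$, and let $z\in cl(S_t)$ and $w\in S_t$. By (a), both $w$ and $(z+w)/2$ lie in $lin(P)+lin(Q)$, and hence so does $z$. Choose finite dimensional subspaces with
$$G\subseteq F_1\subseteq lin(P),\qquad G\subseteq F_2\subseteq lin(Q),\qquad z,w\in F_1+F_2.$$
Suppose that $p+sq=u_1+u_2$, where $p\in P$, $q\in Q$, $s>0$ and $u_i\in F_i$. Then $p-u_1=u_2-sq\in G$, so $p\in F_1$ and $q\in F_2$. Therefore
$$S_s\cap(F_1+F_2)=(P\cap F_1)+s(Q\cap F_2)\qquad\text{for all }s>0.$$
This set is closed for $s=1$. By the finite dimensional case it is closed for $s=t$. For $s=t$ it contains $]z,w]$ by (a), and so it contains $z$. $\square$

**Theorem 5.3** *Assume that $(RC_A)$ holds for $f$ and $g$, and let $t>0$.*

*(i) For all $x^*\in X^*$ and $w^*\in D_t$,*
$$(f+tg\circ A)^*(x^*)=\lim_{\theta\downarrow0}\varphi_t((1-\theta)x^*+\theta w^*).$$
*In particular, $h_t^*=\varphi_t$ on $D_t$, so there is no duality gap whenever the dual is feasible.*

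*(ii) If $x\in dom(h)$ and $w^*\in\Sigma_t(x)=\partial f(x)+tA^*\partial g(Ax)$, then*
$$\partial(f+tg\circ A)(x)=\{x^*\in X^*:\ ]x^*,w^*]\subseteq\Sigma_t(x)\}=cl(\Sigma_t(x)).$$

*(iii) Assume in addition one of the following:*

- *$lin(dom(f^*))\cap A^*(lin(dom(g^*)))$ is finite dimensional, as happens when $A$ has finite rank;*
- *$f$ or $g\circ A$ is continuous at some point of $dom(h)$.*

*Then $(RC_A)$ holds for $f$ and $tg$. Consequently $h_t^*=\varphi_t$ with attained infimum, and for all $x\in dom(h)$*
$$\partial(f+tg\circ A)(x)=\partial f(x)+tA^*\partial g(Ax).$$

**Proof.** We apply Lemma 5.2 to the sets in (4). By Theorem 2.1, $cl(S_t)=epi(h_t^*)$.

(i) Since $h_t^*\le\varphi_t$ and $h_t^*$ is lower semicontinuous, the lower limit is at least $h_t^*(x^*)$. Suppose that $h_t^*(x^*)<+\infty$, and choose $s$ with $(w^*,s)\in S_t$. Lemma 5.2 (a) gives
$$\varphi_t((1-\theta)x^*+\theta w^*)\le(1-\theta)h_t^*(x^*)+\theta s,\qquad 0<\theta\le1.$$
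This yields the reverse inequality for the upper limit. The last assertion is the case $w^*=x^*$.

(ii) Let $x^*\in\partial h_t(x)$. Apply Lemma 5.2 (a) to the points $(x^*,\langle x^*,x\rangle-h_t(x))\in cl(S_t)$ and $(w^*,\langle w^*,x\rangle-h_t(x))\in S_t$. By (1), $]x^*,w^*]\subseteq\Sigma_t(x)$. The remaining inclusions hold because $\partial h_t(x)$ is closed and contains $\Sigma_t(x)$.

(iii) In the first case $lin(P)\cap lin(Q)$ is finite dimensional, and Lemma 5.2 (c) applies.

In the second case we use the Moreau-Rockafellar theorem (cf. [20]). It states that if one of two proper convex functions is finite and continuous at a point of the domain of the other, then the conjugate of their sum is the exact infimal convolution of their conjugates. Thus
$$epi(h_t^*)=epi(f^*)+t\,epi((g\circ A)^*).$$
Theorem 2.1 with $f=0$ gives $epi((g\circ A)^*)=cl(Q)$. Hence $epi(h_t^*)=P+t\,cl(Q)=S_t$ by Lemma 5.2 (b).

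In both cases $S_t$ is closed, and Theorem 2.1 gives the two formulas. $\square$

**Remark 4.** There is a pointwise version that does not need $(RC_A)$. *If $A$ has finite rank and $\partial h(x)=\Sigma(x)\ne\emptyset$, then $\partial h_t(x)=\Sigma_t(x)$ for all $t>0$.*

To see this, apply Lemma 5.2 to $P=\partial f(x)$ and $Q=A^*\partial g(Ax)$. By (c), $\Sigma_t(x)$ is closed. With $\kappa$ and $M$ as in the proof of (a), the convex set $L=\partial h_t(x)\supseteq\Sigma_t(x)$ satisfies
$$L+M\subseteq\partial(\kappa h)(x)=\Sigma_t(x)+M.$$
So (5) holds, and the rest of that proof gives $L\subseteq cl(\Sigma_t(x))$.

Part (iii) of Theorem 5.3 is false without an additional assumption. The following example rests on the classical threshold $3/4$ for inverse square potentials (cf. [18], Theorem X.10).

**Example 5.1** Let $X=Y=L^2(0,1)$ and let $A$ be the identity. Put $f(u)=\frac12\int_0^1u'(s)^2\,ds$ for $u\in H_0^1(0,1)$ and $f(u)=+\infty$ otherwise, and put $g(u)=\int_0^1u(s)^2s^{-2}\,ds$. Then $\partial f(u)=\{-u''\}$ if $u\in H^2\cap H^1_0$, and $\partial g(u)=\{2u/s^2\}$ if $u/s^2\in L^2$. At all other points these sets are empty.

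For $w\in L^2$, the function
$$u(s)=\frac13\left(\frac1s\int_0^s\tau^2w(\tau)\,d\tau+s^2\int_s^1\frac{w(\tau)}{\tau}\,d\tau-s^2\int_0^1\tau^2w(\tau)\,d\tau\right)$$
solves $-u''+2u/s^2=w$ with $u(0)=u(1)=0$. Moreover,
$$\frac{3|u(s)|}{s^2}\le\frac1s\int_0^s|w(\tau)|\,d\tau+\int_s^1\frac{|w(\tau)|}{\tau}\,d\tau+\|w\|_2.$$
By Hardy's inequalities, $u/s^2\in L^2$, and hence $u''\in L^2$. Thus $w\in\Sigma(u)$. By (1), $(w,h^*(w))\in S$ for every $w$, so $(RC_A)$ holds.

Now take $t=3/8$ and $u(s)=s^{3/2}-s^3$. Then $u\in H_0^1$ and $-u''+\frac34u/s^2=\frac{21}4s$. By Hardy's inequality and the density of test functions, the weak form of this equation holds on all of $H^1_0=dom(h_t)$. Therefore $\frac{21}4s\in\partial h_t(u)$. But $u''\notin L^2$, so $\Sigma_t(u)=\emptyset$.

This also shows that the existence of $w^*$ is needed in Theorem 5.3 (ii).

## 6 Conclusions

For a Fréchet space $X$ and a metrizable space $Y$, the closedness condition of Boţ and Wanka is equivalent to a condition on lines together with a condition on linear hulls. Localizing the first gives a strictly weaker sufficient condition for the subdifferential sum formula.

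In arbitrary locally convex spaces, the closedness condition for one weight rules out duality gaps for all weights whenever the dual is feasible. For mappings of finite rank it gives the full conjugate and subdifferential calculus for all weights. We leave open which sets of weights can satisfy $(RC_A)$ in general.

## References

[1] H. Attouch and H. Brézis, *Duality for the sum of convex functions in general Banach spaces*, in: J. A. Barroso (ed.), "Aspects of Mathematics and its Applications", North Holland, Amsterdam, 1986, pp. 125–133.

[2] A. Bakan, F. Deutsch and W. Li, *Strong CHIP, normality, and linear regularity of convex sets*, Transactions of the American Mathematical Society 357, 3831–3863, 2005.

[3] J. M. Borwein, R. S. Burachik and L. Yao, *Conditions for zero duality gap in convex programming*, Journal of Nonlinear and Convex Analysis 15, 167–190, 2014.

[4] R. I. Boţ, *Conjugate duality in convex optimization*, Springer, Berlin, 2010.

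[5] R. I. Boţ and E. R. Csetnek, *Regularity conditions via generalized interiority notions in convex optimization: new achievements and their relation to some classical statements*, Optimization 61, 35–65, 2012.

[6] R. I. Boţ and S.-M. Grad, *Lower semicontinuous type regularity conditions for subdifferential calculus*, Optimization Methods and Software 25, 37–48, 2010.

[7] R. I. Boţ and G. Wanka, *A weaker regularity condition for subdifferential calculus and Fenchel duality in infinite dimensional spaces*, Nonlinear Analysis 64, 2787–2804, 2006.

[8] R. S. Burachik and V. Jeyakumar, *A dual condition for the convex subdifferential sum formula with applications*, Journal of Convex Analysis 12, 279–290, 2005.

[9] R. Correa, A. Hantoute and A. Jourani, *Characterizations of convex approximate subdifferential calculus in Banach spaces*, Transactions of the American Mathematical Society 368, 4831–4854, 2016.

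[10] J. Dieudonné, *Sur la séparation des ensembles convexes*, Mathematische Annalen 163, 1–3, 1966.

[11] N. Dinh, M. A. Goberna and M. Volle, *Primal and dual characterizations for Farkas type lemmas in terms of closedness criteria*, arXiv:2503.04226, 2025.

[12] G. J. O. Jameson, *Convex series*, Proceedings of the Cambridge Philosophical Society 72, 37–47, 1972.

[13] V. L. Klee, *Convex sets in linear spaces*, Duke Mathematical Journal 18, 443–466, 1951.

[14] C. Li, D. Fang, G. López and M. A. López, *Stable and total Fenchel duality for convex optimization problems in locally convex spaces*, SIAM Journal on Optimization 20, 1032–1051, 2009.

[15] M. Liu and G. Pataki, *Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming*, Mathematical Programming 167, 435–480, 2018.

[16] C. Pouchol, E. Trélat and C. Zhang, *Generalisation of Farkas' lemma beyond closedness: a constructive approach via Fenchel-Rockafellar duality*, arXiv:2603.11859, 2026.

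[17] H. Rådström, *An embedding theorem for spaces of convex sets*, Proceedings of the American Mathematical Society 3, 165–169, 1952.

[18] M. Reed and B. Simon, *Methods of modern mathematical physics II: Fourier analysis, self-adjointness*, Academic Press, New York, 1975.

[19] H. H. Schaefer, *Topological vector spaces*, Springer, New York, 1971.

[20] C. Zălinescu, *Convex analysis in general vector spaces*, World Scientific, Singapore, 2002.
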